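# A Short Proof of the Convergence Criterion for Synchronous Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su and Wu characterized when the beliefs of synchronous Gaussian belief propagation (BP) on a scalar pairwise factor graph converge to a common limit for every initialization in a prescribed set. Their proof relies on a separate paper on belief variances. This paper gives a short, self-contained proof of the same criterion, for the same graphs and the same initialization set. The main step is an inequality between the precisions sent in the two directions of an edge at two arbitrary times. It holds on edges that continue an infinite non-backtracking walk, whenever the iteration from zero remains defined, and it follows from a single induction. The inequality shows both that the precisions have a fixed point and that the beliefs cannot conceal an unstable mode of the messages. As a supplement, the same lemmas yield the criterion of Su and Wu for the existence of a convergent damping factor.

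**Index Terms**

Gaussian belief propagation, convergence, message passing, monotone iteration, spectral radius, damping.

## I. INTRODUCTION

Gaussian belief propagation (BP) estimates the marginals of a multivariate Gaussian distribution through local exchanges of messages. When it converges, the means it returns are exact [1]. On a graph with cycles, however, it may diverge or cease to be defined.

Diagonal dominance [1], walk-summability [2] and convex decomposition [3] each guarantee convergence. For the synchronous schedule on the pairwise factor graph, Su and Wu [4, Theorem 3] found a condition that is both necessary and sufficient for convergence from a large set of initializations. Their proof takes two results from [5]: the convergence of the message precisions, and the positivity of the limiting belief variances. Related conditions were later obtained for linear Gaussian models [6] and for general pairwise factorizations [7]. More recently, Watanabe [8] studied the fixed points of the precision equations through operators on the universal covering tree.

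The purpose of this paper is to prove the theorem of Su and Wu directly. Its contributions are as follows.

1) We prove an inequality between opposite messages (Lemma 1) by one induction. It supplies everything the necessity argument needs to know about the size and sign of the precisions.
2) We prove [4, Theorem 3] in full (Theorem 1), using no result of [4] or [5]. The only outside fact needed is that a matrix of spectral radius less than one is a contraction in some norm.
3) We derive from the same lemmas the criterion of [4, Theorem 4] for the existence of a convergent damping factor (Theorem 2). This part is not needed for Theorem 1.

Section II sets up the algorithm. Sections III and IV treat the messages and the beliefs, respectively. Section V compares the proof with earlier arguments and credits the ideas taken from them. Section VI gives an example, and Section VII concludes.

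Inequalities between vectors, strict or not, hold in every coordinate. The spectral radius and trace of a matrix are written $\rho(\cdot)$ and $\operatorname{tr}(\cdot)$, and the real part of a complex number is $\Re(\cdot)$.

## II. GAUSSIAN BELIEF PROPAGATION

Let $f(\mathbf x)\propto\exp\{-\frac12\mathbf x^T\mathbf P\mathbf x+\mathbf h^T\mathbf x\}$ with $\mathbf P=(p_{ij})\succ0$. Let $\mathcal E=\{(i,j): i\ne j,\ p_{ij}\neq0\}$ be the set of directed edges, assumed nonempty to avoid a trivial case, and let $\mathcal N(i)$ be the set of neighbors of node $i$. For $\mathbf w\in\mathbb R^{\mathcal E}$, put

$$
d_{ij}(\mathbf w)=p_{ii}+\sum_{k\in\mathcal N(i)\setminus j}w_{ki},\qquad
q_i(\mathbf w)=p_{ii}+\sum_{k\in\mathcal N(i)}w_{ki}.
$$

On the set $\mathcal W=\{\mathbf w: d_{ij}(\mathbf w)>0\text{ for all }(i,j)\in\mathcal E\}$, define

$$
g_{ij}(\mathbf w)=-\frac{p_{ij}^2}{d_{ij}(\mathbf w)},\qquad
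(\mathbf G(\mathbf w)\mathbf x)_{ij}=-\frac{p_{ij}}{d_{ij}(\mathbf w)}\sum_{k\in\mathcal N(i)\setminus j}x_{ki},\qquad
b_{ij}(\mathbf w)=-\frac{p_{ij}h_i}{d_{ij}(\mathbf w)}.
$$

The message from $i$ to $j$ has a precision $v_{ij}(t)$ and a linear coefficient $\beta_{ij}(t)$. Synchronous Gaussian BP is the recursion

$$
\mathbf v(t+1)=\mathbf g(\mathbf v(t)),\qquad
\boldsymbol\beta(t+1)=\mathbf G(\mathbf v(t))\boldsymbol\beta(t)+\mathbf b(\mathbf v(t)),
\tag{1}
$$

which is defined only while $\mathbf v(t)\in\mathcal W$. Writing $(\mathbf E\mathbf x)_i=\sum_{k\in\mathcal N(i)}x_{ki}$, the belief variances and means are

$$
\sigma_i^2(t)=\frac1{q_i(\mathbf v(t))},\qquad
\mu_i(t)=\frac{h_i+(\mathbf E\boldsymbol\beta(t))_i}{q_i(\mathbf v(t))}.
\tag{2}
$$

We say that the beliefs *converge* if (1) is defined for all $t$, and the quantities (2) are defined for all large $t$ and have finite limits. The limiting variances are not assumed to be positive or nonzero.

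Let $\mathbf u(t)$ denote the precision sequence started from $\mathbf u(0)=\mathbf 0$. The sets appearing in the criterion of [4] are

$$
\mathcal S_1=\{\mathbf w\in\mathcal W:\mathbf w\le\mathbf g(\mathbf w)\},
$$

$$
\mathcal A=\{\mathbf w\ge\mathbf 0\}\ \cup\ \{\mathbf w\ge\mathbf w_0:\mathbf w_0\in\operatorname{int}\mathcal S_1\}\ \cup\ \{\mathbf w\ge\mathbf w_0:\mathbf w_0\in\mathcal S_1,\ \mathbf w_0=\lim_{t\to\infty}\mathbf u(t)\}.
$$

When $\mathcal S_1\ne\emptyset$, let $\mathbf w^*$ be its element of least Euclidean norm, whose existence and uniqueness are part of Proposition 1. Put $\mathbf G^*=\mathbf G(\mathbf w^*)$ and $d^*_{ij}=d_{ij}(\mathbf w^*)$.

*Remark 1:* In [4], $\mathbf w^*$ minimizes $\|\mathbf w\|^2$ subject to $\begin{bmatrix}d_{ij}(\mathbf w)&p_{ij}\\p_{ij}&-w_{ij}\end{bmatrix}\succeq0$ for all $(i,j)\in\mathcal E$. Since $p_{ij}\ne0$, this constraint says exactly that $d_{ij}(\mathbf w)>0$ and $w_{ij}\le g_{ij}(\mathbf w)$. The two definitions therefore agree.

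## III. CONVERGENCE OF MESSAGES IN GAUSSIAN BP

The function $y\mapsto-1/y$ is negative, increasing and concave for $y>0$. Hence each $g_{ij}$ is concave on the convex set $\mathcal W$, and

$$
\mathbf w\in\mathcal W,\ \ \mathbf w\le\mathbf w'\quad\Longrightarrow\quad\mathbf w'\in\mathcal W,\ \ \mathbf g(\mathbf w)\le\mathbf g(\mathbf w')<\mathbf 0.
\tag{3}
$$

In particular $\mathbf u(1)<\mathbf u(0)$, and by induction $\mathbf u(t)$ is nonincreasing for as long as it is defined. We abbreviate $d_{ij}(\mathbf u(t))$ to $d_{ij}[t]$.

Call a set $\mathcal F\subseteq\mathcal E$ *sourceless* if every $(i,j)\in\mathcal F$ has a predecessor $(k,i)\in\mathcal F$ with $k\ne j$. The following inequality is the main step of the paper.

**Lemma 1.** *Suppose that $\mathbf u(t)\in\mathcal W$ for all $t$, and let $\mathcal F$ be sourceless. Then*

$$
d_{ij}[s]\,d_{ji}[t]>p_{ij}^2\qquad\text{for all }(i,j)\in\mathcal F\text{ and all }s,t\ge0.
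\tag{4}
$$

*Proof:* We use induction on $s$, for all edges of $\mathcal F$ and all $t$ together. Since $d_{ji}[t]$ is nonincreasing, we may assume $t\ge s$. Choose $(k,i)\in\mathcal F$ with $k\ne j$. Then

$$
d_{ij}[s]-\frac{p_{ij}^2}{d_{ji}[t]}\;=\;d_{ij}[s]+u_{ji}(t+1)\;\ge\;d_{ik}[t+1]+u_{ki}(s).
$$

Indeed, both sides of the inequality contain $p_{ii}+u_{ji}(t+1)+u_{ki}(s)$, while the remaining messages into $i$ are taken at time $s$ on the left and at the later time $t+1$ on the right.

If $s=0$, the right side is $d_{ik}[t+1]>0$. If $s\ge1$, it is $d_{ik}[t+1]-p_{ki}^2/d_{ki}[s-1]$, which is positive by the induction hypothesis for $(k,i)$. ∎

Its first use is to show that the iteration from zero cannot run forever without reaching a fixed point in the limit.

**Proposition 1.** *We have $\mathbf u(t)\in\mathcal W$ for all $t$ if and only if $\mathcal S_1\neq\emptyset$. In that case $\mathbf u(t)$ decreases to $\mathbf w^*$, which is a fixed point of $\mathbf g$ and the greatest element of $\mathcal S_1$.*

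*Proof:* Let $\mathbf w\in\mathcal S_1$. Then $\mathbf w\le\mathbf g(\mathbf w)<\mathbf u(0)$. If $\mathbf w\le\mathbf u(t)$, then (3) gives $\mathbf u(t)\in\mathcal W$ and $\mathbf w\le\mathbf g(\mathbf w)\le\mathbf u(t+1)$. Thus $\mathbf u(t)$ decreases to a limit that is at least $\mathbf w$. This limit lies in $\mathcal W$ by (3) and is a fixed point by continuity, so it is the greatest element of $\mathcal S_1$. All elements of $\mathcal S_1$ are negative, so the greatest one is the unique element of least norm.

Conversely, suppose $\mathbf u(t)\in\mathcal W$ for all $t$. The edges on which $u_{ij}(t)$ is not eventually constant form a sourceless set, because $u_{ij}(t+1)$ depends only on the $u_{ki}(t)$ with $k\neq j$. On these edges, (4) with $d_{ji}[0]=p_{jj}$ gives $d_{ij}[s]>p_{ij}^2/p_{jj}$ for all $s$. On every other edge, $d_{ij}[s]$ is eventually a positive constant. Hence all $d_{ij}[s]$ stay bounded away from zero, and $\mathbf u(t)$ decreases to a finite limit in $\mathcal W$. That limit is a fixed point, so it belongs to $\mathcal S_1$. ∎

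Concavity extends this convergence to the whole initialization set.

**Proposition 2.** *If $\mathcal S_1\ne\emptyset$ and $\mathbf v(0)\in\mathcal A$, then $\mathbf v(t)\in\mathcal W$ for all $t$ and $\mathbf v(t)\to\mathbf w^*$.*

*Proof:* Since $\mathbf w^*=\lim\mathbf u(t)<\mathbf 0$, we have $\mathbf v(0)\ge\mathbf w_0$, where either $\mathbf w_0=\mathbf w^*$ or $\mathbf w_0\in\operatorname{int}\mathcal S_1$. In the second case $\mathbf w_0<\mathbf g(\mathbf w_0)$, because a small increase of the coordinate $(i,j)$ keeps the point in $\mathcal S_1$ and leaves $g_{ij}$ unchanged.

Put $\mathbf z=\mathbf w^*-\mathbf w_0\ge\mathbf 0$. In both cases there is $\theta\in(0,1)$ with $\mathbf g(\mathbf w_0)\ge\mathbf w^*-\theta\mathbf z$. For $0\le r\le1$, concavity gives

$$
\mathbf g(\mathbf w^*-r\mathbf z)\ge(1-r)\mathbf w^*+r\,\mathbf g(\mathbf w_0)\ge\mathbf w^*-\theta r\mathbf z .
$$

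By (3) and induction, $\mathbf v(t)\in\mathcal W$ and $\mathbf v(t)\ge\mathbf w^*-\theta^t\mathbf z$ for all $t$. Also $\mathbf v(1)<\mathbf u(0)$, so $\mathbf v(t+1)\le\mathbf u(t)$. Both bounds tend to $\mathbf w^*$. ∎

For the linear coefficients we need only a standard fact.

**Lemma 2.** *Suppose that $\mathbf M(t)\to\mathbf M$, $\mathbf c(t)\to\mathbf c$ and $\rho(\mathbf M)<1$. Then every solution of $\mathbf x(t+1)=\mathbf M(t)\mathbf x(t)+\mathbf c(t)$ tends to $\boldsymbol\phi=(\mathbf I-\mathbf M)^{-1}\mathbf c$.*

*Proof:* Choose a vector norm whose induced matrix norm satisfies $\|\mathbf M\|<\gamma<1$ for some $\gamma$ [9, Section 5.6]. For large $t$, the error $e(t)=\|\mathbf x(t)-\boldsymbol\phi\|$ satisfies

$$
e(t+1)\le\gamma e(t)+\|(\mathbf M(t)-\mathbf M)\boldsymbol\phi+\mathbf c(t)-\mathbf c\|,
$$

and the last term tends to zero. Hence $e(t)$ is bounded and $\limsup e(t)\le\gamma\limsup e(t)$, so $e(t)\to0$. ∎

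## IV. CONVERGENCE OF BELIEFS IN GAUSSIAN BP

### A. Synchronous Gaussian BP

The beliefs depend on $\boldsymbol\beta$ only through $\mathbf E\boldsymbol\beta$, so they do not detect an eigenvector of $\mathbf G^*$ in the kernel of $\mathbf E$. The second use of Lemma 1 is to show that such eigenvectors are stable.

**Lemma 3.** *Suppose that $\mathcal S_1\ne\emptyset$ and $q_i(\mathbf w^*)\ne0$ for all $i$. If a nonzero $\mathbf x\in\mathbb C^{\mathcal E}$ satisfies $\mathbf G^*\mathbf x=\lambda\mathbf x$ and $\mathbf E\mathbf x=\mathbf 0$, then $\lambda\in(-1,1)$.*

*Proof:* The condition $\mathbf E\mathbf x=\mathbf 0$ means that $\sum_{k\in\mathcal N(i)\setminus j}x_{ki}=-x_{ji}$ on every edge. The eigenvalue equations on $(i,j)$ and $(j,i)$ therefore read

$$
\lambda x_{ij}=\frac{p_{ij}}{d^*_{ij}}\,x_{ji},\qquad\lambda x_{ji}=\frac{p_{ij}}{d^*_{ji}}\,x_{ij}.
\tag{5}
$$

Take any edge with $x_{ij}\ne0$. Then $x_{ji}\ne0$ by (5), and hence $x_{ki}\neq0$ for some $k\ne j$. So the support of $\mathbf x$ is sourceless. Multiplying the equations in (5), and using $w^*_{ji}=-p_{ij}^2/d^*_{ji}$ and $q_i(\mathbf w^*)=d^*_{ij}+w^*_{ji}$, we get

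$$
\lambda^2=\frac{p_{ij}^2}{d^*_{ij}d^*_{ji}}=1-\frac{q_i(\mathbf w^*)}{d^*_{ij}}.
\tag{6}
$$

Letting $s,t\to\infty$ in (4) shows that the middle expression lies in $(0,1]$. The last expression is not $1$ and depends on $q_i(\mathbf w^*)$ alone for that conclusion, so it remains to exclude $\lambda^2=1$. By (6), $\lambda^2=1$ would force $q_i(\mathbf w^*)=0$, contrary to the hypothesis. Hence $0<\lambda^2<1$. ∎

We can now prove the criterion of Su and Wu.

**Theorem 1** ([4, Theorem 3]). *The beliefs of synchronous Gaussian BP converge to a common limit for all $\mathbf v(0)\in\mathcal A$ and $\boldsymbol\beta(0)\in\mathbb R^{\mathcal E}$ if and only if*

$$
\mathcal S_1\ne\emptyset,\qquad\rho(\mathbf G^*)<1,\qquad p_{ii}+\sum_{k\in\mathcal N(i)}w^*_{ki}\ne0\ \text{ for all }i.
$$

*Proof:*

*Sufficient Condition:* By Proposition 2, the recursion (1) is defined for all $t$ and $\mathbf v(t)\to\mathbf w^*$. By Lemma 2, $\boldsymbol\beta(t)\to(\mathbf I-\mathbf G^*)^{-1}\mathbf b(\mathbf w^*)$. Neither limit depends on the initialization. Since $q_i(\mathbf w^*)\neq0$, the beliefs (2) converge to a common limit.

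*Necessary Condition:* First take $\mathbf v(0)=\mathbf 0$. The recursion is defined for all $t$, so $\mathcal S_1\ne\emptyset$ by Proposition 1.

Next take $\mathbf v(0)=\mathbf w^*$, which belongs to $\mathcal A$ by the same proposition. Then $\mathbf v(t)=\mathbf w^*$ for all $t$. The variances are defined, so $q_i(\mathbf w^*)\ne0$. The means obtained from $\boldsymbol\beta(0)=\mathbf y$ and from $\boldsymbol\beta(0)=\mathbf 0$ differ by $(\mathbf E(\mathbf G^*)^t\mathbf y)_i/q_i(\mathbf w^*)$. This tends to zero for every real $\mathbf y$, and therefore

$$
\mathbf E(\mathbf G^*)^t\to\mathbf 0.
\tag{7}
$$

Suppose that $\mathbf G^*\mathbf x=\lambda\mathbf x$ with $\mathbf x\ne\mathbf 0$ and $|\lambda|\ge1$. By (7), $\lambda^t\mathbf E\mathbf x\to\mathbf 0$, so $\mathbf E\mathbf x=\mathbf 0$. This contradicts Lemma 3. Hence $\rho(\mathbf G^*)<1$. ∎

### B. Damped Gaussian BP

In the damped algorithm of [4], the precisions are updated as before, while

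$$
\boldsymbol\beta(t+1)=(1-\alpha)\boldsymbol\beta(t)+\alpha\big(\mathbf G(\mathbf v(t))\boldsymbol\beta(t)+\mathbf b(\mathbf v(t))\big)
$$

for a real factor $\alpha\neq0$. The statement in [4, Theorem 4] also allows all eigenvalues of $\mathbf G^*$ to have real part greater than one. That case cannot occur, because $\operatorname{tr}\mathbf G^*=0$, so we omit it.

**Theorem 2.** *There is an $\alpha\ne0$ for which the damped beliefs converge to a common limit for all $\mathbf v(0)\in\mathcal A$ and $\boldsymbol\beta(0)\in\mathbb R^{\mathcal E}$ if and only if $\mathcal S_1\ne\emptyset$, $q_i(\mathbf w^*)\ne0$ for all $i$, and $\Re(\lambda)<1$ for every eigenvalue $\lambda$ of $\mathbf G^*$. Under these conditions it suffices to take*

$$
0<\alpha<\min_\lambda\frac{2(1-\Re(\lambda))}{|1-\lambda|^2}.
\tag{8}
$$

*Proof:* Put $\mathbf M=(1-\alpha)\mathbf I+\alpha\mathbf G^*$.

*Sufficient Condition:* We have $|1-\alpha+\alpha\lambda|^2=1-2\alpha(1-\Re(\lambda))+\alpha^2|1-\lambda|^2$, so (8) gives $\rho(\mathbf M)<1$. Now apply Proposition 2 and Lemma 2.

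*Necessary Condition:* The argument leading to (7) gives $\mathcal S_1\ne\emptyset$, $q_i(\mathbf w^*)\ne0$ and $\mathbf E\mathbf M^t\to\mathbf 0$. Suppose $\alpha>0$. An eigenvalue with $\Re(\lambda)\ge1$ would satisfy $|1-\alpha+\alpha\lambda|\ge1$. Its eigenvector would then lie in the kernel of $\mathbf E$, contrary to Lemma 3. It remains to show that $\alpha<0$ is impossible, so assume $\alpha<0$.

If some node $j$ has a single neighbor $i$, the unit vector $\mathbf e$ of the edge $(i,j)$ satisfies $\mathbf G^*\mathbf e=\mathbf 0$. Then $\mathbf E\mathbf M^t\mathbf e=(1-\alpha)^t\mathbf E\mathbf e$ does not tend to zero, a contradiction.

Otherwise $\mathcal E$ is sourceless. Define $(\mathbf R\mathbf x)_{ij}=p_{ij}x_{ji}/d^*_{ij}$. The matrix $\mathbf R^2$ is diagonal, with entries in $(0,1]$ by Lemma 1, so $\rho(\mathbf R)\le1$. The proper subspace

$$
\mathcal K=\{\mathbf x\in\mathbb C^{\mathcal E}:\mathbf E(\mathbf G^*)^s\mathbf x=\mathbf 0\text{ for all }s\ge0\}
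$$

is invariant under $\mathbf G^*$, and $\mathbf G^*=\mathbf R$ on it. Since $\operatorname{tr}\mathbf G^*=\operatorname{tr}\mathbf R=0$, the maps they induce on $\mathbb C^{\mathcal E}/\mathcal K$ have equal traces. Hence the map induced by $\mathbf G^*$ has an eigenvalue $\lambda$ with $\Re(\lambda)\le1$.

Choose $\mathbf x\notin\mathcal K$ with $\mathbf G^*\mathbf x-\lambda\mathbf x\in\mathcal K$, and choose $s$ with $\mathbf E(\mathbf G^*)^s\mathbf x\ne\mathbf 0$. Then

$$
\mathbf E\mathbf M^t(\mathbf G^*)^s\mathbf x=(1-\alpha+\alpha\lambda)^t\,\mathbf E(\mathbf G^*)^s\mathbf x .
$$

This does not tend to zero, because $\Re(1-\alpha+\alpha\lambda)\ge1$. We again have a contradiction. ∎

## V. RELATIONSHIPS WITH EXISTING PROOFS

The closest earlier argument is that of [4], and we keep two of its ideas: comparison with the monotone sequence started from zero, and the eigenvector calculation (5)–(6). The proof here is simpler in three respects.

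First, nothing is imported from the variance analysis of [5]. The convergence statement that [4] quotes from it is replaced, for the synchronous schedule, by Propositions 1 and 2. The positivity statement is replaced by the limit of (4) on the support of one eigenvector. Lemma 1 also covers two delicate points in the existence of a fixed point: messages sent to a node of degree one need a lower bound, and the limit must be shown to lie in the open set $\mathcal W$.

Second, necessity uses only the two precision initializations $\mathbf 0$ and $\mathbf w^*$. Starting at $\mathbf w^*$ makes the linear recursion time-invariant. This removes the products of time-varying matrices, the invariance of $\mathcal A$, and the passage to the limit in the starting time, all of which are used in [4].

Third, the semidefinite program needs no separate analysis, since the greatest element of a set of negative vectors has the least norm.

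The other ingredients also have precedents. Lemma 1 is an algebraic counterpart of the computation-tree picture of [1], [2]: a finite computation tree can be placed inside a branch of a deeper one, from which it inherits positive definiteness. The induction obtains what we need without constructing any tree. The estimate in Proposition 2 is the classical one for monotone concave maps [10], and monotonicity arguments for the precision recursion already appear in [3]. Lemma 2 is standard, and the step from (7) to Lemma 3 is the Popov–Belevitch–Hautus eigenvector test of linear system theory. The recent paper [8] gives much finer information on the precision fixed points, but its equations do not involve the means.

## VI. NUMERICAL EXAMPLE

The following example shows why Lemma 3 needs more than the fixed-point equation. Take three nodes with $p_{ii}=1$ and $p_{ij}=0.4$ for $i\ne j$. A vector with all coordinates equal to $w$ is a fixed point when $w(1+w)=-0.16$, that is, when $w=-0.2$ or $w=-0.8$. Both fixed points lie in $\mathcal W$, and the iteration from zero converges to the first.

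Let $\mathbf x$ equal $1$ on the clockwise edges and $-1$ on the others, so that $\mathbf E\mathbf x=\mathbf 0$. At $\mathbf w^*$, the matrix $\mathbf G^*$ is $-\frac12$ times a permutation matrix, $\mathbf G^*\mathbf x=-\frac12\mathbf x$, and $q_i=0.6$. The beliefs therefore converge by Theorem 1. At the other fixed point, $\mathbf x$ has eigenvalue $-2$, so it is an unstable mode that the beliefs do not detect. There $d_{ij}d_{ji}=0.04<0.16=p_{ij}^2$, which is exactly what Lemma 1 rules out at $\mathbf w^*$.

## VII. CONCLUSIONS

We have given a self-contained proof of the Su–Wu criterion for synchronous Gaussian BP on scalar pairwise factor graphs, with their full initialization set $\mathcal A$. Sufficiency follows from monotonicity and concavity. Necessity follows from one inequality, applied once to the precisions that never become constant and once to the support of an eigenvector. The same lemmas determine when a convergent damping factor exists. Asynchronous schedules have not been considered.
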